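\documentclass[12pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\diag}{diag}

\title{Likelihood Scoring Matches Low-Degree Estimators\\
of Random Sparse Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a tractable likelihood method can gain over
thresholding in estimating a sparse Gaussian covariance matrix with more
features $p$ than cases $n$. We take unit variances and independent,
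symmetrically distributed covariances of size $O(d^{-1/2})$, each nonzero with
probability $O(d/p)$, with the expected norm of the off-diagonal part bounded
below one. The laws of the entries are otherwise arbitrary. For
$(\ln p)^3\le d=o(p)$ and $n$ of order $d\ln(p/d)$, we bound the normalized
Frobenius risk of a polynomial-time Fisher scoring algorithm through the least
solution of a deterministic fixed-point equation. Our main theorem is a matching
lower bound for all estimators whose entries are polynomials of degree up to a
small power of $\min(d,p/d)$. Given an arbitrarily small fraction of extra
cases, scoring comes arbitrarily close to the risk of the best such estimator,
or does better, without knowing the laws of the entries. Examples show that
scoring can save an arbitrarily large factor in sample size over thresholding,
and that exhaustive search can save an arbitrarily large factor over low-degree
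estimation.
\end{abstract}

\section{Introduction}

A sparse covariance matrix can be estimated one entry at a time. Thresholding
the sample covariance is consistent in high dimensions \citep{bickel,karoui} and
attains minimax rates over standard sparsity classes \citep{caizhou}. Positive
definiteness can be restored by a convex program \citep{rothman,xue}. Likelihood
methods are harder to use because their objective is not convex. Nonetheless,
\citet{bien} and \citet{xulange} report that they often perform better. In one
simulation of the latter paper, a proximal distance algorithm misses $42\%$ of
the nonzero entries where hard thresholding misses $80\%$, at the price of a
$1\%$ false positive rate. That algorithm takes sparsified Fisher scoring steps
from a diagonal matrix. Its limit points are proved to be stationary, and the
question of their quality is left open.

Rates of convergence cannot explain such findings, since thresholding already
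attains the best rate. Moreover, the theory of the covariance likelihood in
\citet{lamfan} and \citet{zwiernik} requires more cases than features. Two
questions therefore remain when $p\gg n$. How much does scoring from a diagonal
start gain over thresholding? Could a different tractable method gain more?

We approach the second question through polynomial estimators of low degree, a
standard proxy for efficient computation \citep{hopkins,schramm}. \citet{sohn}
obtain sharp estimation thresholds at polynomially large degree for planted
submatrices and subgraphs, spiked Wigner matrices, and block models.
\citet{montanari} and \citet{li} compare polynomials with message passing, and
\citet{tsirkas} connect them to the Franz--Parisi potential. \citet{bandeira22}
find a sharp low-degree threshold for detection in sparse regression. We know of
no published sharp bound for sparse covariance estimation. Here the signal has
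full rank and is not added to independent noise. The unknown entries themselves
determine how noisy each variable is.

In the current paper, we answer both questions for well-conditioned matrices
with unit diagonal and small, sparse, independent, symmetric off-diagonal
entries; Section~\ref{sec:model} gives the exact assumptions. Every pair may
have its own law, so hubs and communities are allowed. Theorem~\ref{thm:alg}
shows that a scoring algorithm follows a deterministic cascade, in which
recovered entries reduce the noise in the tests for the others.
Theorem~\ref{thm:low}, our main result, shows that low-degree polynomials stop
where the cascade stops, with the exact constant in the sample size. When each
row has about $p^a$ nonzero entries, $0<a<1$, the bound covers degrees up to a
positive power of $p$.

Cascades of this kind are familiar from successive decoding of sparse regression
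codes \citep{joseph}, and our variance equation is the quadratic vector equation
of random matrix theory \citep{ajanki}. The main technical contribution is the
proof of the lower bound. It is an induction on the degree, and uses neither the
cumulant expansion of \citet{schramm} nor the explicit dual certificates of
\citet{sohn}.

\section{Background and problem formulation}\label{sec:model}

Let $W$ be a random symmetric $p\times p$ matrix with zero diagonal. Fix
constants $M\ge1$ and $0<r<1$, let $d=d(p)$, and put $L=\ln(p/d)$. We assume
throughout that as $p\to\infty$,
\begin{itemize}
\item[(A1)] the entries $W_{ij}$, $i<j$, are independent and symmetrically
distributed, with $|W_{ij}|\le M/\sqrt d$ and
$\Pr(W_{ij}\ne0)\le\pi:=Md/p$;
\item[(A2)] the spectral norm satisfies $\E\|W\|\le r$;
\item[(A3)] $(\ln p)^3\le d=o(p)$ and $M^{-1}\le n/(dL)\le M$.
\end{itemize}
In particular $n=o(p)$. Put $\bar r=(1+r)/2$ and $\kappa=1/(1-\bar r)$. The
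event $\cE=\{\|W\|\le\bar r\}$ fails with probability at most $e^{-cd}$. We set
$\Sigma=I+W$ on $\cE$ and $\Sigma=I$ otherwise. Given $W$, the columns of the
$p\times n$ data matrix $X$ are independent $N_p(0,\Sigma)$ vectors, and
$S=XX^T/n$. Performance is measured by
\[
\Risk(\widehat\Sigma)=p^{-1}\,\E\|\widehat\Sigma-\Sigma\|_F^2 ,
\]
where the expectation includes $W$. For estimates with eigenvalues bounded away
from zero and infinity, this is within constant factors of the entropy risk per
feature.

The natural threshold for a single sample covariance is $h=(2L/n)^{1/2}$, which
has the same order as $d^{-1/2}$. Call an estimator \emph{pairwise} if its entry
$(i,j)$ depends only on rows $i$ and $j$ of $X$. Hard and soft thresholding at
fixed levels are examples. Define
\[
R_0(t)=p^{-1}\sum_{i\ne j}\E\big[W_{ij}^2\ind\{|W_{ij}|\le t\}\big].
\]
The following standard calculation supplies our benchmark. All proofs appear in
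the Appendix.

\begin{proposition}\label{prop:pair}
Under (A1)--(A3), for fixed $0<\epsilon<1$ every pairwise estimator has risk at
least $R_0\{(1-\epsilon)h\}-o(1)$.
\end{proposition}

\section{The Selection Cascade}

We first motivate the central definition. Suppose that a part $V$ of $W$ has
been found, and let $\Omega=(I+V)^{-1}$. The Gaussian score at $I+V$ is
proportional to $\Omega S\Omega-\Omega$, and the Fisher information for entry
$(i,j)$ is about $n\Omega_{ii}\Omega_{jj}$. A score test should thus detect
$W_{ij}$ once $|W_{ij}|(\Omega_{ii}\Omega_{jj})^{1/2}>h$. Since
$\Omega_{ii}\ge1$, this improves on thresholding, and the newly found entries
raise $\Omega_{ii}$ further.

Call $V$ a \emph{thinning} of $W$ if $V_{ij}=\chi_{ij}W_{ij}$, where
$\chi_{ij}=\chi_{ji}\in[0,1]$ is a function of $|W_{ij}|$ and of an auxiliary
random variable attached to the pair. The auxiliary variables are independent of
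each other and of $W$. Let $\omega(V)$ be the least positive solution of
\begin{equation}\label{eq:qve}
\omega_i=1+\omega_i\sum_j\E(V_{ij}^2)\,\omega_j,\qquad i=1,\dots,p.
\end{equation}
Lemma~\ref{lem:rmt} shows that for large $p$ this solution exists, lies in
$[1,\kappa]^p$, and approximates the diagonal of $\Omega$. For $t>0$ and
$u\in[1,\infty)^p$, put
\[
W^{t,u}_{ij}=W_{ij}\ind\{|W_{ij}|\sqrt{u_iu_j}>t\},\qquad
\cT_t(u)=\omega(W^{t,u}).
\]
The map $\cT_t$ is increasing and continuous along increasing sequences. Its
iterates from $(1,\dots,1)$ therefore increase to a fixed point $u^t$, and
$u^t\le v$ whenever $\cT_t(v)\le v$. The signal missed by the cascade is
\begin{equation}\label{eq:R}
R(t)=p^{-1}\sum_{i\ne j}
\E\Big[W_{ij}^2\ind\big\{|W_{ij}|(u^t_iu^t_j)^{1/2}\le t\big\}\Big].
\end{equation}
This deterministic function is nondecreasing in $t$ and satisfies $R\le R_0$.

\section{Algorithm for Sparse Covariance Estimation}

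\subsection{A Scoring Algorithm}

Like \citet{xulange}, we start from a diagonal matrix and use Fisher scoring
\citep{anderson}, but we keep only the leading diagonal part of the information.
Entries are selected by soft thresholding under a spectral constraint, in the
manner of \citet{xue}. The constraint prevents small errors in one round from
creating many false entries in the next. All cases can then be reused in every
round, which is essential for a sharp constant.

Let $\|\cdot\|_1$ denote the entrywise $\ell_1$ norm, put
$\varrho(V)=\|V\|_F^2+h\|V\|_1$, and define the convex set
\[
\cK=\Big\{V=V^T:\ \diag V=0,\ \|V\|\le\bar r,\
\max_i\sum_j|V_{ij}|\le2M^2\sqrt d\Big\}.
\]

\medskip\noindent\textbf{Algorithm 1.}
The inputs are $S,n,d,M,r$, a tolerance $\epsilon$, and a number of rounds $T$.
Set $V=0$ and $\lambda=(1+\epsilon)h$. For each pair draw $\xi_{ij}$
independently and uniformly from $[(1+2\epsilon)h,(1+3\epsilon)h]$. Repeat the
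following steps $T$ times, and return $\widehat\Sigma=I+V$.
\begin{enumerate}
\item \emph{Score.} With $\Omega=(I+V)^{-1}$ and $\Delta=\diag\Omega$, compute
\[
Z=\Delta^{-1/2}(\Omega S\Omega-\Omega)\Delta^{-1/2}+\Delta^{1/2}V\Delta^{1/2}.
\]
\item \emph{Threshold.} Let $B$ minimize $\frac12\|B-Z\|_F^2+\lambda\|B\|_1$
over $\kappa\cK$.
\item \emph{Undo the shrinkage.} Select the pairs with
$|B_{ij}|+\lambda>\xi_{ij}$. On them set
$\widetilde V_{ij}=\operatorname{sign}(B_{ij})(|B_{ij}|+\lambda)
(\Omega_{ii}\Omega_{jj})^{-1/2}$, and elsewhere set $\widetilde V_{ij}=0$.
\item \emph{Project.} Replace $V$ by the minimizer of
$\varrho(V-\widetilde V)$ over $\cK$.
\end{enumerate}
Each round needs one inversion and two convex programs, for which inverse
polynomial accuracy suffices. The output is always positive definite.

\subsection{Convergence}

\begin{theorem}\label{thm:alg}
Assume (A1)--(A3) and fix $0<\epsilon<1$. There is a number of rounds
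$T=T(\epsilon,M,r)$ for which Algorithm 1 satisfies
\[
\Risk(\widehat\Sigma)\le R\{(1+4\epsilon)h\}+\epsilon+o(1).
\]
The number of pairs with $W_{ij}=0$ selected in the last round is $o_P(pd)$.
\end{theorem}

\subsection{Comparison with Low-Degree Estimators}

An estimator has degree $D$ if each of its entries is a polynomial of degree at
most $D$ in the entries of $X$. The coefficients are unrestricted and may depend
on the law of $W$.

\begin{theorem}\label{thm:low}
Assume (A1)--(A3) and fix $0<\epsilon<1$. Uniformly over all estimators of
degree at most $\min(d,p/d)^{\epsilon^4/128}$,
\[
\Risk(\widehat\Sigma)\ge R\{(1-\epsilon)h\}-o(1).
\]
\end{theorem}

Because $h$ is proportional to $n^{-1/2}$, the two theorems match. Given
$\lceil n(1+4\epsilon)^2/(1-\epsilon)^2\rceil$ cases, Algorithm 1 has risk at
most $\epsilon+o(1)$ above that of any estimator in Theorem~\ref{thm:low} given
$n$ cases. No continuity of $R$ or uniqueness of the fixed point is needed.

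The idea behind Theorem~\ref{thm:low} is as follows. Reveal all entries that the
cascade finds. Each remaining entry is too weak to detect at the current noise
level, though it might be detected if the other remaining entries were used to
reduce the noise. By Gaussian integration by parts, a polynomial achieves such a
reduction only if its derivatives are correlated with those other entries. The
derivatives have lower degree, so by induction they are not.

\section{Examples}

If $|W_{ij}|\le t$ for all pairs, the cascade never starts and
$R(t)=p^{-1}\E\|W\|_F^2$. Hence when all entries lie below $(1-\epsilon)h$, the
estimators of Theorem~\ref{thm:low} are asymptotically no better than the
identity matrix. In this sense every low-degree gain over thresholding must be
seeded by entries that thresholding can find. Networks with hubs show that the
gain from a seed, and the cost of lacking one, are both unbounded.

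\begin{proposition}\label{prop:gaps}
Let $K>1$ and $(\ln p)^3\le d=o(p)$. For each of the following statements there
are constants $M,r$, a law for $W$, and a sample size $n$ such that (A1)--(A3)
hold at both $n$ and $Kn$ and the statement is true.
\begin{itemize}
\item[(a)] With $n$ cases, Algorithm 1 has risk at most $\epsilon+o(1)$ for
every $\epsilon\le1/8$. With $Kn$ cases, the risk of every pairwise estimator is
bounded away from zero.
\item[(b)] With $n$ cases, an exhaustive search that knows the law of $W$ has
risk $o(1)$. With $Kn$ cases, every estimator covered by Theorem~\ref{thm:low}
with $\epsilon=1/4$ has risk at least $\Risk(I)-o(1)$, which is bounded away
from zero.
\end{itemize}
\end{proposition}

Part (b) embeds sparse regressions in the covariance matrix. The advantage of
exhaustive search there is well known, and \citet{reeves} determine its sharp
threshold. We include the example to show that Theorem~\ref{thm:low} cannot
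follow from an information bound.

\section{Discussion}

Under (A1)--(A3), the function \eqref{eq:R} bounds from above the risk of
scoring and from below the risk of low-degree estimation. This supports two
choices that \citet{xulange} justify empirically, namely the use of the
likelihood and the diagonal start. Our theorem concerns Algorithm 1, however. We
do not prove that the proximal distance iteration follows the same cascade.

Several other limitations deserve mention. A low-degree bound is evidence of
computational hardness and not a proof of it; see \citet{sohn} for the scope of
this heuristic. We also do not show that Algorithm 1 can itself be represented
by low-degree polynomials. The results are asymptotic, and the exponent
$\epsilon^4/128$ has not been optimized. Finally, our assumptions exclude
planted cliques, moving averages, bounded degrees, and a fixed fraction of
nonzero entries. It would be interesting to know how dependence among the
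entries changes the cascade.

\appendix
\section{Appendix}

Constants $c,C>0$ depend only on $M,r$ and fixed tolerances, and $p$ is large.
``With high probability'' means with probability tending to one. We use
Bernstein's inequality and the following inequality of \citet{talagrand}: a
convex $1$-Lipschitz function of independent variables, each bounded by $b$ in
absolute value, deviates from its mean by more than $x$ with probability at most
$Ce^{-cx^2/b^2}$.

\subsection*{Preliminaries on thinnings}

For a thinning $V$, put $s_{ij}=\E V_{ij}^2\le M^3/p$ and define
\[
c_{0,i}=1,\qquad c_{l+1,i}=\sum_{a+b=l}c_{a,i}\sum_js_{ij}c_{b,j}.
\]
Equivalently, $c_{l,i}$ is a sum over the at most $4^l$ rooted plane trees with
$l$ edges, and over all labelings of their vertices with root label $i$, of the
product of $s$ along the edges. Iterating \eqref{eq:qve} from $(1,\dots,1)$
shows that $\omega_i(V)=\sum_lc_{l,i}$. This series gives the monotonicity and
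continuity of $\cT_t$ used above.

\begin{lemma}\label{lem:rmt}
The following hold uniformly over thinnings $V$, with $\Omega=(I+V)^{-1}$.
\begin{itemize}
\item[(a)] For fixed $\eta>0$, $\Pr(\|V\|>r+\eta)\le e^{-cd}$. With high
probability every row of $W$ has at most $2Md$ nonzero entries and $V\in\cK$.
\item[(b)] For some $\rho=\rho(r)<1$ we have $c_{l,i}\le C\rho^l$ for all $l,i$.
Also $1\le\omega_i(V)\le\kappa$.
\item[(c)] With high probability $\max_i|\Omega_{ii}-\omega_i(V)|=o(1)$ and
$\max_{i\ne j}|\Omega_{ij}|\le d^{-1/4}$.
\item[(d)] Suppose all $\chi_{ij}\in\{0,1\}$, and put $U=W-V$. Given $V$, the
entries $U_{ij}$, $i<j$, are independent, symmetric, and nonzero with
probability at most $\pi$. If $\|V\|\le\bar r$, then
\[
\Pr\{|(\Omega U\Omega)_{ij}|>d^{-1/8}\mid V\}\le2\exp(-cd^{3/8})
\]
for all $i,j$. This remains true if a fixed set of entries of $U$ is set to
zero.
\end{itemize}
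\end{lemma}

\begin{proof}
(a) Given the magnitudes and the $\chi_{ij}$, the signs are independent and
uniform. The contraction principle gives $\E\|V\|\le\E\|W\|\le r$. Now apply
Talagrand's inequality to the norm and Bernstein's inequality to the row counts.

(b) Expand $\E(V^m)_{ii}$ over closed walks for fixed $m$. Only walks using each
edge an even number of times contribute. Those with $e$ distinct edges and $v$
distinct vertices other than $i$ have $v\le e\le m/2$. They contribute
$O\{p^v(d/p)^ed^{-m/2}\}$, which is $o(1)$ unless $v=e=m/2$. The remaining walks
traverse trees, so
\begin{equation}\label{eq:moments}
\E(V^{2l})_{ii}=c_{l,i}+o(1),\qquad \E(V^{2l+1})_{ii}=0 .
\end{equation}
By (a), $c_{l,i}\le r^{2l}+o(1)$ for each fixed $l$. To handle all $l$ at once,
fix $1<1+\delta<z<r^{-2}$ and put $v_i=\sum_{l\le l_0}z^lc_{l,i}$. For a large
fixed $l_0$,
\[
1+zv_i\sum_js_{ij}v_j\le\sum_{l\le2l_0+1}z^lc_{l,i}\le v_i+\frac\delta{1+\delta}.
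\]
Hence $v'=(1+\delta)v$ satisfies $1+z'v_i'\sum_js_{ij}v_j'\le v_i'$, where
$z'=z/(1+\delta)>1$. Monotone iteration gives $\sum_l(z')^lc_{l,i}\le v_i'\le C$,
so we may take $\rho=1/z'$. It follows that
$\omega_i\le(1-r^2)^{-1}+o(1)\le\kappa$.

(c) For a unit vector $x$, the function
$V\mapsto\sup_{\|y\|\le\kappa}\{2x^Ty-y^T(I+V)y\}$ is convex and $C$-Lipschitz.
It equals $x^T\Omega x$ when $\|V\|\le\bar r$. By Talagrand's inequality and
polarization, with high probability all $\Omega_{ij}$ lie within
$C(\ln p/d)^{1/2}=o(d^{-1/4})$ of deterministic values. Changing the signs in
row and column $i$ preserves the law of $V$ and negates $\Omega_{ij}$ for
$j\ne i$, which gives the off-diagonal bound. The diagonal values are
$\omega_i+o(1)$ by the Neumann series, \eqref{eq:moments}, and (b).

(d) If $a=\Pr(U_{ij}\neq0)$ and $b=\Pr(V_{ij}\ne0)$, the conditional probability
that $U_{ij}\ne0$ is at most $a/(1-b)\le a+b\le\pi$. Each entry of
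$\Omega U\Omega$ is then a sum of independent centered terms bounded by
$C/\sqrt d$, with total variance at most $C/p$. Bernstein's inequality finishes
the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:pair}}

We may truncate the estimate to $[-1,1]$ and then ignore the exceptional event.
Write $W_{ij}=bx$, where $b$ is Bernoulli and $x\ne0$ is independent of $b$, and
reveal $x$. If $P$ is the posterior probability of $b=1$ given $x$ and the two
rows, the Bayes risk for this entry is $\E\{x^2b(1-P)\}$. Suppose that $b=1$ and
$|x|\le(1-\epsilon)h$. The log-likelihood ratio then has mean
$-\frac n2\ln(1-x^2)\le(1-\epsilon)L$ and variance $O(L)$. The prior odds are at
most $2Me^{-L}$. Thus $P\to0$ in probability, uniformly in $x$ and the pair.
Summing over pairs proves the claim. \qed

\subsection*{Proof of Theorem \ref{thm:alg}}

Define ideal iterates by $V^0=0$, $u^m=\omega(V^m)$, and
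\[
V^{m+1}_{ij}=W_{ij}\ind\{|W_{ij}|(u_i^mu_j^m)^{1/2}>\xi_{ij}\}.
\]
These are thinnings. The vectors $u^m$ are deterministic, and both they and the
supports of $V^m$ increase with $m$.

\begin{lemma}\label{lem:track}
For fixed $m$, the matrix $V$ after $m$ rounds satisfies
$\varrho(V-V^m)=o_P(p)$. The selected set differs from the support of $V^m$ in
$o_P(pd)$ pairs.
\end{lemma}

\begin{proof}
The claim is trivial for $m=0$. Assume it for $m$. Let $\Omega_*,\Delta_*,Z_*$
be the quantities of Step 1 computed from $V^m$. Call a matrix $H$
\emph{negligible} if $\sup_{B\in\cK}|\langle B,H\rangle|=o_P(p)$. This holds in
particular if $\|H\|_F^2=o_P(p)$.

\emph{The difference $Z-Z_*$ is negligible.} Given $W$ and $\xi$, the columns of
$\Omega_*X$ are Gaussian with bounded covariance norm. Since
$\ln\binom p{\lceil d\rceil}\le Cn$, with high probability every submatrix of
$\lceil d\rceil$ rows has norm at most $C\sqrt n$. Splitting a vector into blocks
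of this size, in order of decreasing magnitude, gives
\begin{equation}\label{eq:rip}
\|b^T\Omega_*X\|_2^2\le Cn(\|b\|_2^2+\|b\|_1^2/d)\qquad\text{for all }b\in\Real^p.
\end{equation}
The rows of $V^m-V$ have $\ell_1$ norm at most $C\sqrt d$. Therefore
\[
\|(\Omega-\Omega_*)X\|_F^2=\|\Omega(V^m-V)\Omega_*X\|_F^2
\le Cn\varrho(V-V^m)=o_P(np).
\]
Also $\|\Delta-\Delta_*\|_F^2\le\|\Omega-\Omega_*\|_F^2=o_P(p)$, and the rows of
$\Omega_*X$ have squared norm at most $Cn$. Thus $Y=\Delta^{-1/2}\Omega X$ and
$Y_*=\Delta_*^{-1/2}\Omega_*X$ satisfy $\|Y-Y_*\|_F^2=o_P(np)$. For all
$B\in\cK$, \eqref{eq:rip} gives $\|BY_*\|_F^2\le Cnp$, whence
\[
|\langle B,YY^T-Y_*Y_*^T\rangle|
\le2\|BY_*\|_F\|Y-Y_*\|_F+\|B\|\,\|Y-Y_*\|_F^2=o_P(np).
\]
The remaining terms of $Z-Z_*$ have squared Frobenius norm $o_P(p)$.

\emph{Decomposition of $Z_*$.} With $U=W-V^m$, on $\cE$ we have
\[
Z_*=\Delta_*^{1/2}W\Delta_*^{1/2}+\Delta_*^{-1/2}\Xi\Delta_*^{-1/2}+N,
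\]
where $\Xi=\Omega_*U\Omega_*-\Delta_*U\Delta_*$ and
$N=\Delta_*^{-1/2}\Omega_*(S-\Sigma)\Omega_*\Delta_*^{-1/2}$. By
Lemma~\ref{lem:rmt}(c), the first term differs negligibly from the matrix $Z^o$
with entries $(u_i^mu_j^m)^{1/2}W_{ij}$.

For $i\ne j$, the entry $\Xi_{ij}$ is a linear form in $U$. Its coefficients
have bounded sum of squares and are uniformly $o(1)$, because every product in
them contains an off-diagonal entry of $\Omega_*$. By Lemma~\ref{lem:rmt}(d),
$\E(\Xi_{ij}^4\mid V^m)\le Cp^{-2}+o\{1/(pd)\}$, so
$\sum_{i\ne j}\Xi_{ij}^4=o_P(p/d)$. The entrywise $\ell_{4/3}$ norm of $B\in\cK$
is at most $(\|B\|_1\|B\|_F)^{1/2}\le Cp^{3/4}d^{1/4}$. By H\"older's inequality
the second term is negligible.

Next, $\Omega_*\Sigma\Omega_*=\Omega_*+\Omega_*U\Omega_*$. Condition on $(W,\xi)$
in the high probability event supplied by Lemma~\ref{lem:rmt}. For $i\neq j$,
$N_{ij}$ is then a centered average of $n$ products of two Gaussian variables
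with variances $1+o(1)$ and covariance $o(1)$. Hence $\E N_{ij}^2\le2/n$, and
Bernstein's inequality gives, for $x\ge\lambda$,
\[
\Pr(|N_{ij}|>x)\le2\exp\Big\{-\frac{nx^2}{2+o(1)+Cx}\Big\}
\le2e^{-(1+\epsilon)Lx/\lambda}.
\]
Put $N'_{ij}=N_{ij}\ind\{i\ne j,\ W_{ij}=0,\ |N_{ij}|\le\lambda\}$. The
off-diagonal part of $N-N'$ has expected squared Frobenius norm at most
$Cpd/n+Cp^2\lambda^2(d/p)^{1+\epsilon}=o(p)$. We conclude that $Z-Z^o-N'$ is
negligible.

\emph{Steps 2--4.} Soft thresholding $Z^o+N'$ at level $\lambda$ gives the same
matrix $B^o$ as soft thresholding $Z^o$. Since $B^o/\kappa$ is a thinning,
$B^o\in\kappa\cK$ with high probability. It then solves the problem of Step 2
with $Z^o+N'$ in place of $Z$. Adding the two optimality conditions yields
\[
\|B-B^o\|_F^2\le\langle B-B^o,Z-Z^o-N'\rangle=o_P(p).
\]
Step 3 applied to $B^o$, with $u^m$ in place of $\diag\Omega$, returns exactly
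$V^{m+1}$. Fix $\delta<\epsilon$. The decisions based on $B$ and $B^o$ can differ
only if $|B_{ij}-B^o_{ij}|>\delta h$, or if $|B^o_{ij}|+\lambda$ is within
$\delta h$ of $\xi_{ij}$. The first case covers $o_P(pd)$ pairs. The second
requires $W_{ij}\ne0$ and has probability at most $2\delta/\epsilon$ given $W$.
As $\delta$ is arbitrary, only $o_P(pd)$ decisions differ.

Where they differ, $|\widetilde V_{ij}-V^{m+1}_{ij}|\le Ch+|B_{ij}-B^o_{ij}|$.
Where both select the pair, the difference is at most
\[
|B_{ij}-B^o_{ij}|+Ch\big(|\Omega_{ii}-u_i^m|+|\Omega_{jj}-u_j^m|\big),
\]
and each row has at most $2Md$ such pairs. Thus
$\|\widetilde V-V^{m+1}\|_F^2=o_P(p)$. This difference has $O_P(pd)$ nonzero
entries, so $\varrho(\widetilde V-V^{m+1})=o_P(p)$ as well. With high probability
$V^{m+1}$ is feasible in Step 4. Since
$\varrho(H+H')\le2\varrho(H)+2\varrho(H')$, the claim follows for $m+1$.
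\end{proof}

It remains to show that a bounded number of rounds suffices. Because
$1\le u^m\le\kappa$, some $m<T$ has $\sum_i(u_i^{m+1}-u_i^m)\le\kappa p/T$. The
set $J=\{i:u_i^{m+1}-u_i^m>T^{-1/2}\}$ therefore has at most $\kappa pT^{-1/2}$
elements. Put $t=(1+4\epsilon)h$ and
\[
v_i=\kappa\quad(i\in J),\qquad
v_i=\frac{1+4\epsilon}{1+3\epsilon}\,u_i^m\ \ge\ u_i^m+\frac\epsilon4\quad(i\notin J).
\]
On pairs avoiding $J$, every entry kept by $W^{t,v}$ is kept by $V^{m+1}$. For
$i\notin J$, separate the labeled trees that avoid $J$ from those that meet it.
Lemma~\ref{lem:rmt}(b) gives
\[
\cT_t(v)_i\le u_i^{m+1}+\sum_{l\ge1}\min\{l(4M^3)^l\kappa T^{-1/2},\,C\rho^l\}
\le v_i
\]
once $T$ is large in terms of $\epsilon,M,r$. For $i\in J$ we have
$\cT_t(v)_i\le\kappa=v_i$. Hence $u^t\le v$, and on pairs avoiding $J$ the matrix
$V^T$ keeps every entry kept by $W^{t,u^t}$. Consequently
\[
p^{-1}\E\|W-V^T\|_F^2\le R(t)+2M^3\kappa T^{-1/2}\le R(t)+\epsilon
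\]
for large $T$. Here $V^T$ denotes the ideal iterate of round $T$. The normalized
loss of the algorithm is bounded, so Lemma~\ref{lem:track} completes the proof.
\qed

\subsection*{Proof of Theorem \ref{thm:low}}

Let $D=\lfloor\min(d,p/d)^{\epsilon^4/128}\rfloor$. All polynomials below have
degree at most $D$. For a polynomial $g$ and a matrix $\Gamma\succeq0$, define
the Fock norm
\[
|g|_\Gamma^2=\sum_{m\ge0}\frac1{m!}
\big\langle\nabla^mg(0),\Gamma^{\otimes m}\nabla^mg(0)\big\rangle .
\]
For arrays of polynomials, squared norms are summed. We use four standard facts.
The first is Parseval's identity for Hermite expansions \citep{janson}, and the
others follow from the definition.
\begin{itemize}
\item[(F1)] If $g(z)=\E f(Y+z)$ with $Y\sim N(0,\Gamma)$, then
$|g|_\Gamma^2=\E f(Y)^2$.
\item[(F2)] For linear $G$, $|g\circ G|_\Gamma=|g|_{G\Gamma G^T}$. If
$\Gamma\preceq b\Gamma'$ with $b\ge1$, then $|g|_\Gamma\le b^{D/2}|g|_{\Gamma'}$.
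\item[(F3)] $|\nabla g|_\Gamma^2\le D\|\Gamma^{-1}\|\,|g|_\Gamma^2$.
\item[(F4)] If $\Gamma$ is diagonal, monomials are orthogonal and
$|z^\beta|_\Gamma^2=\prod_i\beta_i!\,\Gamma_{ii}^{\beta_i}$. Setting variables
to zero is a contraction, and multiplication by $z_i$ is adjoint to
$\Gamma_{ii}\partial_i$. We call $\Gamma_{ii}$ the variance of $z_i$.
\end{itemize}

We begin with a lemma that reduces the estimation of one entry to a scalar
Gaussian problem. Its first step is a form of the information inequality of
\citet{bhattacharyya}.

\begin{lemma}\label{lem:scalar}
Let $|\cdot|$ be a diagonal Fock norm whose variables include blocks
$z_j,z_k\in\Real^n$ with variances $\tau_j,\tau_k$. Put
$a=\nabla_{z_j}\cdot\nabla_{z_k}$ and $\iota=(n+D)/(\tau_j\tau_k)$, and let $\Pi$
set $z_j=0$. Suppose that $0<\eta<1/2$ and
$|x|\sqrt\iota\le(1-2\eta)\{2\ln(1/\pi)\}^{1/2}$. Then for every $x'$ between
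$0$ and $x$,
\[
|\Pi e^{x'a}g|\le\pi^{\eta^2/2}\big(|e^{xa}g|+\pi^{-1/2}|g|\big).
\]
\end{lemma}

\begin{proof}
By rescaling and reflection, assume $\tau_j=\tau_k=1$ and $x\ge0$. The adjoint
$a^*$ is multiplication by $z_j\cdot z_k$. On polynomials of degree $l$ in
$(z_j,z_k)$ that are homogeneous in these blocks, $aa^*-a^*a$ is multiplication
by $n+l$. If $\phi$ is free of $z_j$ and homogeneous of degree $l$ in $z_k$, then
$a\phi=0$, and so
\[
a(a^*)^m\phi=m(n+l+m-1)(a^*)^{m-1}\phi .
\]
Thus $|(a^*)^m\phi|^2\le m!\,\iota^m|\phi|^2$ for every $\phi$ free of $z_j$ of
degree at most $D-2m$. Let $g_m$ be the part of $g$ of degree $m$ in $z_j$, and
take $\phi=\Pi a^mg=a^mg_m$. From $|\phi|^2=\langle g_m,(a^*)^m\phi\rangle$ we
obtain $|\phi|^2\le m!\,\iota^m|g_m|^2$. Summing over $m$ gives
\begin{equation}\label{eq:bhat}
\sum_m\frac{|\Pi a^mg|^2}{m!\,\iota^m}\le|g|^2 .
\end{equation}

The function $\psi(v)=\Pi e^{va}g$ is a polynomial in $v$ with values in a
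Hilbert space. Gaussian smoothing is invertible on polynomials, so there is a
polynomial $H$ with $\psi(v)=\E H(v\sqrt\iota+\zeta)$ for $\zeta\sim N(0,1)$. By
(F1), and \eqref{eq:bhat} applied to $e^{va}g$,
\[
\E|H(v\sqrt\iota+\zeta)|^2=\sum_m\frac{|\psi^{(m)}(v)|^2}{m!\,\iota^m}
\le|e^{va}g|^2 .
\]
Put $\mu=x\sqrt\iota$, $\mu'=x'\sqrt\iota$, and
$b=(1-\eta)\{2\ln(1/\pi)\}^{1/2}$. Write $\psi(x')$ as the integral of $H$
against $N(\mu',1)$, and split the integral at $b$.

Above $b$, the $N(\mu',1)$ density is at most the $N(\mu,1)$ density, which gives
that region mass at most $\pi^{\eta^2}$. By the Cauchy--Schwarz inequality this
part has norm at most $\pi^{\eta^2/2}|e^{xa}g|$. Below $b$, the ratio of the
$N(\mu',1)$ density to the $N(0,1)$ density is at most $e^{b^2/2}$. This part
therefore has norm at most $e^{b^2/4}|g|\le\pi^{(\eta^2-1)/2}|g|$.
\end{proof}

\paragraph{Revealing the cascade.}
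Put $t=(1-\epsilon)h$, $u=u^t$, $V=W^{t,u}$, $U=W-V$, and $\Omega=(I+V)^{-1}$.
Since $u$ is a fixed point, $\omega(V)=u$. By Lemma~\ref{lem:rmt} and Markov's
inequality, with high probability $V$ satisfies $\|V\|\le\bar r$, the conclusions
of Lemma~\ref{lem:rmt}(c), and
\begin{equation}\label{eq:goodV}
\Pr\{\|W\|>(r+\bar r)/2\mid V\}\le e^{-cd}.
\end{equation}
We condition on such a $V$ until the last step of the proof.

Call $x$ \emph{admissible} for a pair $e=\{j,k\}$ outside the support of $V$ if
$|x|\le M/\sqrt d$ and $|x|\sqrt{u_ju_k}\le t$. Every value of $U_e$ is
admissible. Put $\tau_i=1/\{(1+\epsilon)u_i\}$. For admissible $x$,
\[
|x|\Big(\frac{n+D}{\tau_j\tau_k}\Big)^{1/2}\le\{1-\epsilon^2+o(1)\}\sqrt{2L}.
\]
Lemma~\ref{lem:scalar} thus applies with $\eta=\epsilon^2/4$. We write
$\gamma=\eta^2/2=\epsilon^4/32$.

For a polynomial $f$ on $\Real^{p\times n}$, let $\nabla_j$ denote the gradient
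in row $j$, and define
\[
f_W=\exp\Big\{\frac12\sum_{j,k}(I+W)_{jk}\nabla_j\cdot\nabla_k\Big\}f .
\]
The series terminates, so $f_W$ is defined for every $W$. On $\cE$ we have
$f_W(z)=\E\{f(X+z)\mid W\}$ and $|f_W|_\Sigma^2=\E\{f(X)^2\mid W\}$, where
$\Sigma$ acts on each column. For any two values $W,W'$, the polynomial $f_W$
arises from $f_{W'}$ by the exponential of a second-order operator. This operator
has norm at most $p^C$ for $|\cdot|_I$, and its powers beyond $D/2$ vanish. With
(F2), this gives the crude bound
\begin{equation}\label{eq:crude}
|f_W|_I\le p^{CD}|f_{W'}|_{I+W'}\qquad\text{whenever }\|W'\|\le\bar r .
\end{equation}

Let $F$ be a set of at most $D+1$ pairs outside the support of $V$, let $A$ be
the set of their endpoints, and let $w$ assign admissible values to them. Write
$\E_w$ for expectation with $U_F$ fixed at $w$. Let $U^\circ$ be $U$ with the
entries in $F$ set to zero. Define
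\[
\|f\|_w^2=\E_w\{\ind_\cE f(X)^2\},\qquad
\Psi_w[f](z,y)=\E_w\,f_W(z+U^\circ\Omega y),
\]
where $z,y\in\Real^{p\times n}$ vanish outside the rows in $A$. Polynomials in
$(z,y)$ carry the diagonal Fock norm $|\cdot|$ with variance $\tau_i$ on row
$z_i$ and variance $D$ on $y$. Facts (F3) and (F4) give
\begin{equation}\label{eq:mb}
\sum_j\|\nabla_jf\|_w^2\le\kappa D\|f\|_w^2,\qquad
|g-g(z,0)|^2\le D|\nabla_yg|^2\le D|g|^2 .
\end{equation}

The next lemma is the heart of the proof. At $y=0$ it says that a low-degree
polynomial behaves as if row $i$ contained independent noise of variance
$\tau_i$, although the true residual variance $1/(\Sigma^{-1})_{ii}$ may be much
smaller.

\begin{lemma}\label{lem:induct}
For all large $p$, and all $F,w,f$ with $|F|+\deg f\le D+1$,
\[
|\Psi_w[f]|\le2\|f\|_w .
\]
\end{lemma}

\begin{proof}
We use induction on $\deg f$, simultaneously for all $F$ and $w$. No constant
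below depends on the stage of the induction. The inequality extends to arrays of
polynomials by summing squares. Abbreviate $\Psi=\Psi_w[f]$.

\emph{Step 1: the diagonal $y=z$.} We have $\Psi(z,z)=\E_wf_W(Gz)$, where
\[
Gz=z+U^\circ\Omega z=(I+W-U_F)\Omega z,\qquad \|U_F\|\le C(D/d)^{1/2}=o(1).
\]
Consider the event that $\cE$ holds and all entries of $\Omega U^\circ\Omega$ in
$A\times A$ are at most $d^{-1/8}$ in absolute value. Fixing $U_F$ changes
$\|W\|$ by $o(1)$. By \eqref{eq:goodV} and Lemma~\ref{lem:rmt}(d), the event
therefore fails with probability at most $\exp(-cd^{3/8})$ under $\E_w$. Note
that $|A|d^{-1/8}\to0$. On the event, every $v\in\Real^p$ supported in $A$
satisfies
\[
(Gv)^T\Sigma^{-1}(Gv)=v^T\Omega v+v^T\Omega U^\circ\Omega v+o(\|v\|^2)
=\sum_iu_iv_i^2+o(\|v\|^2)\le\sum_i\frac{v_i^2}{\tau_i}.
\]
Equivalently, $G\diag(\tau)G^T\preceq\Sigma$. Hence
$|f_W\circ G|\le|f_W|_\Sigma$ by (F2). Off the event, \eqref{eq:crude} gives
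$|f_W\circ G|\le p^{CD}\|f\|_w$. Since $D\ln p=o(d^{3/8})$, Jensen's inequality
yields
\begin{equation}\label{eq:diag}
|\Psi(z,z)|\le\tfrac32\|f\|_w .
\end{equation}
If $f$ is constant, this already proves the lemma.

\emph{Step 2: exposing one more pair.} Let $e=\{j,k\}$ lie outside $F$ and the
support of $V$. Write $(w,x)$ for the assignment on $F\cup\{e\}$ with $U_e=x$,
and $E_e$ for the symmetric matrix with ones at $(j,k)$ and $(k,j)$. For $z,y$
supported in $A$, define
\[
Q_x[g](z,y)=\Psi_{(w,x)}[g](z+xE_e\Omega y,\,y).
\]
This is the conditional expectation of $g_W(z+U^\circ\Omega y)$ given $U_F=w$
and $U_e=x$. With $a=\nabla_{z_j}\cdot\nabla_{z_k}$, the definition of $g_W$
shows that
\[
\Psi_{(w,x)}[g]=e^{xa}\,\Psi_{(w,0)}[g].
\]
On the rows $A\cup e$, the substitution $(z,y)\mapsto(z+x'E_e\Omega y,y)$
commutes with $a$. In standardized variables it has norm at most
$1+C(D/d)^{1/2}$. Since $D^3\le d$, it increases Fock norms by at most a constant
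factor.

Suppose that the lemma is known for $F\cup\{e\}$ and $g$. Then
\begin{equation}\label{eq:inside}
|Q_x[g]|\le C\|g\|_{(w,x)} .
\end{equation}
If $e\not\subset A$, one of the rows $z_j,z_k$ is set to zero in $Q$. Apply
Lemma~\ref{lem:scalar}, with $\Pi$ acting on that row, to the polynomial
$\Psi_{(w,0)}[g](z+x'E_e\Omega y,y)$. For admissible $x$, and $x'$ between $0$
and $x$, we obtain the stronger bound
\begin{equation}\label{eq:outside}
|Q_{x'}[g]|\le C\pi^\gamma\big(\|g\|_{(w,x)}+\pi^{-1/2}\|g\|_{(w,0)}\big).
\end{equation}
To average these bounds, note that $\E\|g\|_{(w,U_e)}^2=\|g\|_w^2$ and
$\|g\|_{(w,0)}\le2\|g\|_w$. Thus
\begin{equation}\label{eq:average}
\E\Big[\ind\{U_e\ne0\}\big(\|g\|_{(w,U_e)}+\pi^{-1/2}\|g\|_{(w,0)}\big)\Big]
\le3\sqrt\pi\,\|g\|_w .
\end{equation}

\emph{Step 3: weak dependence on $y$.} For $i\in A$, differentiation gives
\begin{equation}\label{eq:grad}
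\nabla_{y_i}\Psi=\sum_{j,k}\Omega_{ki}\,\E\big(U_e\,Q_{U_e}[\nabla_jf]\big),
\end{equation}
where the sum is over ordered $(j,k)$ with $e=\{j,k\}$ as in Step 2. The
induction hypothesis covers $F\cup\{e\}$ and all derivatives of $f$. There are at
most $CD^2$ terms with $e\subset A$. By \eqref{eq:inside}, \eqref{eq:average},
and \eqref{eq:mb}, each has norm at most $C(D/p)^{1/2}\|f\|_w$.

For the other terms, use $\E U_e=0$ to replace $Q_{U_e}$ by $Q_{U_e}-Q_0$, and
integrate the identity
\[
\frac{\partial}{\partial x}Q_x[g]=Q_x[\nabla_j\cdot\nabla_kg]
+(\Omega y)_k\cdot Q_x[\nabla_jg]+(\Omega y)_j\cdot Q_x[\nabla_kg].
\]
Here $\|\nabla_j\cdot\nabla_kg\|_w\le\sqrt n\,\|\nabla_j\nabla_kg\|_w$, where
$\nabla_j\nabla_kg$ is the full array of mixed derivatives. Put
$b_k=(\sum_{i\in A}\Omega_{ki}^2)^{1/2}$, so that $b_k\le\kappa$ and
$\sum_kb_k^2\le CD$. For an $\Real^n$-valued polynomial $q$ of degree below $D$
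and any polynomial $\phi$, (F4) and \eqref{eq:mb} give
\[
\langle(\Omega y)_k\cdot q,\phi\rangle\le Db_k|q|\,|\nabla_y\phi|
\le Db_k|q|\,|\phi| .
\]
Hence $|(\Omega y)_k\cdot q|\le Db_k|q|$. The factor $U_e$ and the length of the
interval of integration together contribute at most $M^2/d$. Moreover
$\sqrt{\pi n}/d\le C(L/p)^{1/2}$. Taking $g=\nabla_jf$ and applying
\eqref{eq:outside} and \eqref{eq:average} to the three terms, we find
\[
\big|\E\big(U_eQ_{U_e}[\nabla_jf]\big)\big|\le C\pi^\gamma(L/p)^{1/2}\,m_{jk},
\]
where
\[
m_{jk}=\|\nabla_j\nabla_k\nabla_jf\|_w+Db_k\|\nabla_j\nabla_jf\|_w
+Db_j\|\nabla_k\nabla_jf\|_w .
\]
Repeated use of \eqref{eq:mb} shows that $\sum_{j,k}m_{jk}^2\le CD^5\|f\|_w^2$.
Also $\sum_{j,k}\Omega_{ki}^2\le\kappa^2p$. The Cauchy--Schwarz inequality in
\eqref{eq:grad}, together with $p^{-1/2}\le\pi^\gamma$ for the terms with
$e\subset A$, now gives
\[
|\nabla_{y_i}\Psi|\le C\pi^\gamma L^{1/2}D^{5/2}\|f\|_w .
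\]
Put $\Psi_1=\Psi-\Psi(z,0)$. By \eqref{eq:mb} and $|A|\le2D+2$,
\[
|\Psi_1|^2\le CD^7\pi^{2\gamma}L\,\|f\|_w^2\le\tfrac1{36}\|f\|_w^2 .
\]
The last inequality holds for large $p$ because $D\le(p/d)^{\gamma/4}$ and
$p/d\to\infty$.

\emph{Step 4: closing the induction.} Since $\tau_i\le1$,
\[
\tau_i\begin{pmatrix}1&1\\1&1\end{pmatrix}\preceq
\Big(1+\frac1D\Big)\begin{pmatrix}\tau_i&0\\0&D\end{pmatrix}.
\]
Thus $|\Psi_1(z,z)|\le(1+1/D)^{D/2}|\Psi_1|\le2|\Psi_1|$ by (F2). Finally,
$\Psi=\Psi(z,z)-\Psi_1(z,z)+\Psi_1$, and \eqref{eq:diag} yields
$|\Psi|\le\frac32\|f\|_w+3|\Psi_1|\le2\|f\|_w$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:low}. Let $f$ be the entry of the
estimator at a pair $e$ outside the support of $V$. Take $F=\emptyset$ in Step 2,
and write $\|f\|$ for the corresponding norm. Then
$Q_x[f]=\E\{f_W(0)\mid U_e=x\}$. Lemma~\ref{lem:induct} holds for $\{e\}$ and
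$f$, so \eqref{eq:outside} and \eqref{eq:average} give
\[
|\E\{U_ef_W(0)\}|\le C\pi^\gamma(\pi/d)^{1/2}\|f\|\le C\pi^\gamma p^{-1/2}\|f\| .
\]
By \eqref{eq:goodV} and \eqref{eq:crude}, the complement of $\cE$ contributes at
most $\|f\|/p$ to this expectation. Therefore
\[
\E[\ind_\cE\{f(X)-U_e\}^2]
\ge\E(\ind_\cE U_e^2)+\|f\|^2-C\pi^\gamma p^{-1/2}\|f\|
\ge\E(\ind_\cE U_e^2)-C\pi^{2\gamma}/p .
\]
On $\cE$ we have $\Sigma_e=U_e$, and $U$ vanishes on the support of $V$. Summing
over pairs shows that the conditional risk is at least
$p^{-1}\E(\|U\|_F^2\mid V)-o(1)$. The first term is always at most $M^3$, and its
mean is $R(t)$. The excluded values of $V$ have probability $o(1)$, so averaging
over $V$ proves the theorem. \qed

\subsection*{Proof of Proposition \ref{prop:gaps}}

Divide the features into $\lfloor\beta p\rfloor$ hubs and $p_1$ leaves. A
hub--leaf entry equals $\pm d^{-1/2}$ with probability $\sigma^2d/p_1$, where
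$\sigma<1$. A hub--hub entry equals $\pm\theta d^{-1/2}$ with probability $d/p$,
where $0\le\theta\le1$. Signs are uniform, and all other entries vanish.

We use the following bound \citep{bvh,latala}. Consider a matrix of dimensions at
most $p$ whose entries are independent (up to symmetry, in the symmetric case),
symmetrically distributed, and bounded by $b$. If its row and column sums of
variances are at most $\sigma_1^2$ and $\sigma_2^2$, then its expected norm is at
most $(1+\eta)(\sigma_1+\sigma_2)+C_\eta b\sqrt{\ln p}$ for every $\eta>0$.
Applied to the two blocks, this gives
\[
\E\|W\|\le\sigma+\sigma\{\beta/(1-\beta)\}^{1/2}+2\sqrt\beta+o(1).
\]
Thus (A2) holds when $\beta$ is small in terms of $\sigma$. We choose $M$ last.

(a) Take $\theta=1-\sigma^2<1/(5\sqrt K)$ and $n=\lceil8dL\rceil$. For
$\epsilon\le1/8$ we have $t=(1+4\epsilon)h<d^{-1/2}$, so the first round of the
cascade keeps all hub--leaf entries. Equation \eqref{eq:qve} then gives
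$u_i\ge1/(1-\sigma^2)=1/\theta$ at every hub. The second round keeps all hub--hub
entries. Hence $R(t)=0$, and Theorem~\ref{thm:alg} applies. With $Kn$ cases, the
hub--hub entries lie below $h/2$. Proposition~\ref{prop:pair} then gives risk at
least $\beta^2\theta^2-o(1)$.

(b) Take $\theta=0$ and $n=\lfloor dL/K\rfloor$, and choose $\sigma$ with
$\ln[1+1/\{2(1-\sigma^2)\}]\ge5K$. With $Kn$ cases, every entry lies below
$3h/4$. Theorem~\ref{thm:low} gives risk at least $\Risk(I)-o(1)$, and
$\Risk(I)\to2\beta\sigma^2$.

On $\cE$ the leaves are independent standard Gaussian variables. Each hub follows
a linear regression on them, whose coefficients form its row of $W$. With high
probability every such row has at most $d$ nonzero entries and noise variance
$v=1-\sigma^2+o(1)$. For each hub, use the $n$ cases to minimize the residual sum
of squares over vectors with entries in $\{0,\pm d^{-1/2}\}$ and at most $d$
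nonzeros. A competitor differing from the truth in $j\le2d$ coordinates is at
squared distance at least $j/d$. By a Chernoff bound and concavity of the
logarithm, it fits at least as well as the truth with probability at most
\[
\Big(1+\frac j{4vd}\Big)^{-n/2}
\le\exp\Big\{-\frac{nj}{4d}\ln\Big(1+\frac1{2v}\Big)\Big\}
\le e^{-\{5/4-o(1)\}jL}.
\]
For fixed $\eta>0$ and $j\ge\eta d$, there are at most
$(2ep/j)^j=e^{\{1+o(1)\}jL}$ such competitors. A union bound shows that the
expected squared error of each row is at most $4\eta+o(1)$. Since $\eta$ is
arbitrary, the risk tends to zero. \qed

\begin{thebibliography}{99}\small

\bibitem[Ajanki et~al.(2019)]{ajanki}
O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger. Quadratic vector equations on complex
upper half-plane. \emph{Mem. Amer. Math. Soc.}, 261, 2019.

\bibitem[Anderson(1973)]{anderson}
T.~W. Anderson. Asymptotically efficient estimation of covariance matrices with
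linear structure. \emph{Ann. Statist.}, 1, 1973.

\bibitem[Bandeira et~al.(2022)]{bandeira22}
A.~S. Bandeira, A.~El~Alaoui, S.~B. Hopkins, T.~Schramm, A.~S. Wein, and
I.~Zadik. The Franz--Parisi criterion and computational trade-offs in high
dimensional statistics. \emph{NeurIPS}, 2022.

\bibitem[Bandeira and van Handel(2016)]{bvh}
A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of
random matrices with independent entries. \emph{Ann. Probab.}, 44, 2016.

\bibitem[Bhattacharyya(1946)]{bhattacharyya}
A.~Bhattacharyya. On some analogues of the amount of information and their use
in statistical estimation. \emph{Sankhy\=a}, 8, 1946.

\bibitem[Bickel and Levina(2008)]{bickel}
P.~J. Bickel and E.~Levina. Covariance regularization by thresholding.
\emph{Ann. Statist.}, 36, 2008.

\bibitem[Bien and Tibshirani(2011)]{bien}
J.~Bien and R.~J. Tibshirani. Sparse estimation of a covariance matrix.
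\emph{Biometrika}, 98, 2011.

\bibitem[Cai and Zhou(2012)]{caizhou}
T.~T. Cai and H.~H. Zhou. Optimal rates of convergence for sparse covariance
matrix estimation. \emph{Ann. Statist.}, 40, 2012.

\bibitem[El~Karoui(2008)]{karoui}
N.~El~Karoui. Operator norm consistent estimation of large-dimensional sparse
covariance matrices. \emph{Ann. Statist.}, 36, 2008.

\bibitem[Hopkins and Steurer(2017)]{hopkins}
S.~B. Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples:
community detection and related problems. \emph{FOCS}, 2017.

\bibitem[Janson(1997)]{janson}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Joseph and Barron(2014)]{joseph}
A.~Joseph and A.~R. Barron. Fast sparse superposition codes have near
exponential error probability for $R<C$. \emph{IEEE Trans. Inform. Theory}, 60,
2014.

\bibitem[Lam and Fan(2009)]{lamfan}
C.~Lam and J.~Fan. Sparsistency and rates of convergence in large covariance
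matrix estimation. \emph{Ann. Statist.}, 37, 2009.

\bibitem[Lata{\l}a et~al.(2018)]{latala}
R.~Lata{\l}a, R.~van Handel, and P.~Youssef. The dimension-free structure of
nonhomogeneous random matrices. \emph{Invent. Math.}, 214, 2018.

\bibitem[Li(2026)]{li}
Z.~Li. Almost sharp equivalence between approximate message passing and
low-degree polynomials. arXiv:2609.06988, 2026.

\bibitem[Montanari and Wein(2025)]{montanari}
A.~Montanari and A.~S. Wein. Equivalence of approximate message passing and
low-degree polynomials in rank-one matrix estimation. \emph{Probab. Theory
Related Fields}, 191, 2025.

\bibitem[Reeves et~al.(2019)]{reeves}
G.~Reeves, J.~Xu, and I.~Zadik. The all-or-nothing phenomenon in sparse linear
regression. arXiv:1903.05046, 2019.

\bibitem[Rothman(2012)]{rothman}
A.~J. Rothman. Positive definite estimators of large covariance matrices.
\emph{Biometrika}, 99, 2012.

\bibitem[Schramm and Wein(2022)]{schramm}
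T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree
polynomials. \emph{Ann. Statist.}, 50, 2022.

\bibitem[Sohn and Wein(2025)]{sohn}
Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree
polynomials. arXiv:2502.14407, 2025.

\bibitem[Talagrand(1996)]{talagrand}
M.~Talagrand. A new look at independence. \emph{Ann. Probab.}, 24, 1996.

\bibitem[Tsirkas et~al.(2026)]{tsirkas}
K.~Tsirkas, L.~Wang, and I.~Zadik. The monotonicity of the Franz--Parisi
potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070,
2026.

\bibitem[Xu and Lange(2021)]{xulange}
J.~Xu and K.~Lange. A proximal distance algorithm for likelihood-based sparse
covariance estimation. arXiv:2109.04497, 2021.

\bibitem[Xue et~al.(2012)]{xue}
L.~Xue, S.~Ma, and H.~Zou. Positive-definite $\ell_1$-penalized estimation of
large covariance matrices. \emph{J. Amer. Statist. Assoc.}, 107, 2012.

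\bibitem[Zwiernik et~al.(2017)]{zwiernik}
P.~Zwiernik, C.~Uhler, and D.~Richards. Maximum likelihood estimation for linear
Gaussian covariance models. \emph{J. R. Stat. Soc. B}, 79, 2017.

\end{thebibliography}
\end{document}
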